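# The Complexity of Cycle Acceleration in 3-Dimensional Multi-Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-linear system moves with a constant derivative in each region of a polyhedral partition. Tveretina and Funke proposed to solve point-to-point reachability in dimension three by jumping over cycles. They assume the λ-property: successive passes of a cycle meet each boundary element along a line. We determine the complexity of the problem behind this method. It asks whether the target is reached along a sequence of cycles and connecting paths of total length at most $n$, where $n$ is given in unary and repetitions of a cycle are free. If the cycles must have the λ-property, the problem is PSPACE-complete, and it is hard already for λ-systems without hypercycles. For arbitrary cycles it is TOWER-complete, so it has no algorithm with elementary running time.

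## 1 Introduction

Hybrid systems combine discrete switching with continuous motion, and checking their safety amounts to solving reachability problems. *Multi-linear systems*, also known as piecewise constant derivative systems, are among the simplest of them. Their reachability problem is decidable in the plane [10] and undecidable in dimension three [1].

The planar algorithms rely on *acceleration*: once a cycle is detected, its effect is computed in closed form [2, 10]. Tveretina and Funke [15] carried this method to dimension three for cycles with the λ-property. Their algorithm receives a bound $n$ on the number of simulation steps. It jumps to the exit point of each cycle with a number of arithmetic operations that does not depend on the number of passes. This suggests two questions. Can the method be made to run in polynomial time? Can the λ-property be dropped at a moderate price?

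The undecidability proof of [1] answers neither question, since it does not bound the number of cycles on a trajectory. Known complexity results concern planar systems with resets [4], or bound the number of steps instead of the number of cycles [3]. The closest discrete result is that reachability in flat affine counter systems with the finite monoid property is $\Sigma_2^P$-complete [9]. That hardness proof uses nondeterminism and many counters. A cross-section of a 3-dimensional system offers only two variables, and they evolve deterministically.

*Contribution.* We determine the complexity of reachability along cycles and connecting paths of total length at most $n$, for unary $n$ (Definition 3.1).

- With the λ-property the problem is PSPACE-complete (Theorems 3.10 and 4.3). So the first answer is negative unless P = PSPACE.
- Without it the problem is TOWER-complete (Theorems 3.11 and 4.3). So the second answer is negative unconditionally. Moreover, every elementary set is recognised by one fixed system with a fixed $n$.

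In the hard instances all motion takes place in a bounded set, and every trajectory respects the bound $n$. The main step is to show that a chain of λ-cycles simulates any straight-line program with $+,-,\times$ and integer division, with polynomial overhead. One further kind of cycle adds exponentiation.

The power of such programs is classical [5, 11, 12]. We also borrow the routing of trajectories through tubes from [1], the use of one very large constant from [6, 7], and the idea of obtaining squares from remainders from [13].

## 2 Multi-Linear Systems

We follow [10, 15], taking as regions the cells of a plane arrangement. Every polyhedral partition can be refined to this form, and the number of cells is polynomial in the number of planes. All coefficients are rational. A *sign* is one of $-,0,+$.

**Definition 2.1 (Multi-linear system).** Fix finitely many planes in $\mathbb R^3$, each given by an affine form. A *cell* is a nonempty set defined by prescribing the sign of every form. A *multi-linear system* $\mathcal H$ consists of the planes and a vector field $f$ that is constant on each cell and satisfies $f(p+tf(p))=f(p)$ for each $p$ and all small $t>0$.

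**Definition 2.2 (Trajectory and signature).** The *successor* of $p$ is the first point $p+tf(p)$, $t>0$, that lies on a plane not containing $p$, if there is one. The *trajectory* of $p_0$ is the sequence $p_0,p_1,\dots$ of iterated successors. Its *signature* is the sequence $e_0,e_1,\dots$ of cells with $p_i\in e_i$.

**Lemma 2.3.** *For a word $w=e_0\dots e_k$, the set $D_w$ of points whose signature begins with $w$ is defined by sign conditions on affine forms, and hence is convex. On $D_w$ the map $p_0\mapsto p_k$ is affine. The conditions and the map are computable in polynomial time.*

*Proof.* By composition it suffices to treat $k=1$. The set is empty unless two conditions hold. First, no form has opposite nonzero signs on $e_0$ and $e_1$. Second, $f$ points from $e_0$ towards some plane that contains $e_1$ and misses $e_0$. In that case let $F$ be the projection onto this plane along $f(e_0)$. Then $D_w=e_0\cap F^{-1}(e_1)$ and $p_1=Fp_0$. ∎

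**Definition 2.4 (Block and λ-system).** A *block of period $\kappa$* is a contiguous part of a trajectory within which $e_{l+\kappa}=e_l$. It is a *cycle* if it has at least $2\kappa$ points. It is a *λ-block* if there is a number $\lambda$ such that
$$p_{l+2\kappa}-p_{l+\kappa}=\lambda\,(p_{l+\kappa}-p_l)\tag{1}$$
whenever the three points belong to it. A *λ-system* is a system all of whose blocks are λ-blocks.

By Lemma 2.3, if (1) holds at the first point of a block, it holds throughout. So a λ-block with more than $2\kappa$ points remains a λ-block when it is prolonged with the same period.

In [15] the λ-property is required only of cycles whose period is a square-free word. A further condition is imposed there on *hypercycles*, which leave and re-enter a fixed sequence of cycles repeatedly. In the λ-systems constructed below no cycle is re-entered once it has been left. They therefore have no hypercycles and are λ-systems in both senses.

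**Definition 2.5 (Flat system).** An *$n$-decomposition* of a trajectory, or of an initial part of it, cuts it into consecutive blocks whose periods sum to at most $n$. A system is *$n$-flat* if every trajectory has an $n$-decomposition.

## 3 Lower Bounds for a Special Class of Multi-Linear Systems

### 3.1 The Reachability Problem

The following problem models a simulation with $n$ steps in which repetitions of a cycle cost nothing. We assume that the target point is a cell, which is arranged by including three planes through it.

**Definition 3.1 (Accelerated reachability).** An instance consists of a system $\mathcal H$, a rational point $p$, a target $p^*$ and a number $n$ in unary. The problem $\mathrm{Reach}$ asks whether some initial part of the trajectory of $p$ ends in $p^*$ and has an $n$-decomposition. The problem $\mathrm{Reach}_\lambda$ asks for an $n$-decomposition into λ-blocks.

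The two problems agree on λ-systems. On $n$-flat systems, $\mathrm{Reach}$ is ordinary point-to-point reachability.

TOWER is the class of problems decidable in time bounded by a tower of twos whose height is an elementary function of the input length. Completeness for it refers to elementary reductions [14].

### 3.2 Planar Programs

**Definition 3.2 (Planar program).** A *planar program* acts on a point $(x,y)$. It is a finite sequence of affine assignments and of loops

> while $(x,y)\in D$ do $(x,y)\gets A(x,y)$

taken from the following table. Each $D$ also includes the condition $0<y\le1$.

| Loop | $D$ | $A(x,y)$ | Entry $I$ | Exit $O$ |
|---|---|---|---|---|
| Halve | $4y/3\le x\le 4/3$ | $(x/2,\ y)$ | $x>2/3$ | $x<4y/3$ |
| Double | $2y/3\le x\le 2/3$ | $(2x,\ y)$ | $x<4y/3$ | $x>2/3$ |
| Rem | $y/2\le x\le 1+y/2$ | $(x-y,\ y)$ | $x>1-y/2$ | $x<y/2$ |
| Exp | $y/2\le x\le 4/3$ | $((x-y)/2,\ y/2)$ | $x>2/3$ | $x<y/2$ |

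A program *maps* $p$ to $p'$ if its run from $p$ stays in $Q=[-2,2]^2$, starts each loop in $I$, finishes it in $O$, and ends at $p'$. A *λ-program* is a program without Exp.

In every row $I\cap A(D)=\emptyset$ and $O\cap D=\emptyset$. These conditions allow a loop to be laid out in three dimensions. Throughout the paper the assignments are taken from one fixed finite list.

**Lemma 3.3.** *From a planar program of length $m$ one can compute in polynomial time a system $\mathcal H$, a target $p^*$ and a number $n=O(m^4)$ with the following properties.*

1. *If the program maps $p$ to $p'$, then $(p,0)$ reaches $p^*$ if and only if $p'=(0,0)$.*
2. *$\mathcal H$ is $n$-flat, and $f=0$ outside a bounded set.*
3. *For a λ-program, $\mathcal H$ is a λ-system without hypercycles.*

*Proof.* A *leg* is a directed segment that includes its start and excludes its end. A *tube* is a union of parallel legs whose endpoints depend affinely on a point of a bounded convex polygon. Thus a tube is a polyhedron. We construct disjoint tubes, let $f$ follow their legs, and put $f=0$ elsewhere. The condition of Definition 2.1 then holds.

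*Assignments.* If an assignment has negative determinant, follow it by the reflection $x\gets-x$ and conjugate the rest of the program by this reflection. This does not affect whether the output is $(0,0)$.

An affine map with nonnegative determinant is a product of translations, shears, and scalings of one coordinate by a nonnegative factor. Each factor has the form $p\mapsto p+\phi(p)\vec v$, where $\phi$ is an affine form whose linear part $\phi_0$ satisfies $1+\phi_0(\vec v)\ge0$. After splitting off a translation we may assume $0<\phi<H$ on the given bounded domain. Use the legs
$$(p,0)\to(p,\,H-\phi(p))\to(p+\phi(p)\vec v,\,H).$$
The function $z+\phi(x,y)-H$ is negative on the first tube and nonnegative on the second, so the tubes are disjoint. Stacking the factors gives a gadget for the assignment on $Q$, or on any other bounded convex polygon.

*Loops.* Choose a direction parallel to the boundary of $I$, oriented so that it does not point into $O$. After a linear change of the horizontal coordinates it is $(1,0)$. Rays in this direction from $A(D)$ miss $I$, and those from $D$ miss $O$.

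Let $|x|<R$ on $Q$. Take an assignment gadget for $A$ on $D$, of height $H$, and choose $L>2R$ so that it lies in $|x|<L/2$. Use its image under $(x,y,z)\mapsto(L-x,y,H-z)$, together with the following legs.

- For $p\in I\cap Q$: $(p,-3R)\to(p,0)$.
- For $p\in Q$: $(p,0)\to(p,H)$.
- For $p\in O\cap Q$: $(p,H)\to(p,H+3R)$.
- For $(x,y)\in D$: $(x,y,H)\to(x,y,H+R-x)\to(L-x,y,H+R-x)\to(L-x,y,H)$.
- For $(x,y)\in A(D)$: $(L-x,y,0)\to(L-x,y,x-R)\to(x,y,x-R)\to(x,y,0)$.

Each of the last two families consists of nested, pairwise disjoint arches. By the choice of direction, the upper arches miss the exit tube and the lower arches miss the entry tube. The reflected gadget lies in $x>L/2$, $0<z\le H$. Hence all tubes are disjoint.

A point $(p,0)$ with $p\in D$ returns to $(Ap,0)$, and we call this path a *turn*. If $p\in O\cap Q$, the point leaves through the top.

Stack the gadgets in program order, from height $0$ to some height $h$, and put $p^*=(0,0,h)$. The planes of $\mathcal H$ are the $O(m)$ planes defining the tubes and three planes through $p^*$. This proves item 1.

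*Flatness.* A trajectory visits the gadgets in order. Apart from complete turns it follows $O(1)$ legs in each gadget, and each leg contributes $O(m)$ points.

The signature of the turn from $(p,0)$ is determined by the signs of $O(m^2)$ affine functions of $p$. These are the values of the forms at the corners of the turn and the differences of crossing times on each leg. Along $A^kp$ such a function has one of the shapes
$$\alpha+\beta2^{\pm k},\qquad \alpha+\beta k,\qquad \alpha+(\beta+\gamma k)2^{-k}.$$
It vanishes identically or has at most two real zeros. So the turns form $O(m^2)$ blocks of period $O(m)$, which proves item 2.

*The λ-property.* For Halve, Double and Rem, consecutive differences of the points $A^kp$ have the constant ratio $\lambda=1/2$, $2$ and $1$, respectively.

A block with more than $2\kappa$ points revisits its cells. It therefore lies in one loop gadget, and its period comprises a whole number $j$ of turns. A revisited cell lies in a plane transversal to the legs of its tube. So the point at which a turn meets it is an affine function of the start of the turn. This gives (1) with ratio $\lambda^j$.

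Finally, the points $A^kp$ move monotonically along a line. By the convexity in Lemma 2.3, a word read from the starts of two turns is read from the start of every turn between them. So no cycle is re-entered after it has been left. ∎

### 3.3 Arithmetic with λ-Cycles

Two coordinates can hold three quantities: two small numbers and a binary exponent. From now on $\delta$ denotes a power of two with $\delta\le2^{-10}$. We write
$$\langle a,b\rangle_\delta=(a,\ \delta(1+b))$$
and call $a,b$ the *registers*. No program below depends on $\delta$.

Two facts follow from the table.

- If $|a|,|b|\le1/8$, then Halve maps $(1+a,\delta(1+b))$ to $(\delta(1+a),\delta(1+b))$, and Double maps it back. Indeed, $(1+a)/(1+b)$ lies strictly between $2/3$ and $4/3$.
- If $0<y\le 1$ and $|x-1|<y/2$, then Rem replaces $x$ by its residue modulo $y$ in $[-y/2,y/2)$.

**Lemma 3.4.** *The following operations are performed by λ-programs, provided $|a|,|b|\le1/32$ before and after:*
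$$a\leftrightarrow b,\qquad a\gets ca+c',\qquad a\gets a\pm b,\qquad a\gets\delta^{\pm1}a,\qquad a\gets a\pm\delta^i\quad(i\ge1).$$
*Here $c,c'$ are fixed rationals. The last program has length $O(i)$, and the others have constant length.*

*Proof.* The second operation is an assignment. To *lower* means to add 1 to $x$ and run Halve. To *raise* means to run Double and subtract 1 from $x$.

Exchanging the coordinates between lowering and raising gives $a\leftrightarrow b$. Executing $x\gets(x+y)/2$ there gives $a\gets(a+b)/2$, and hence $a\gets a\pm b$. These programs work for initial registers of absolute value at most $1/8$.

Lowering followed by $x\gets x-y$ gives $a\gets\delta(a-b)$. The assignment $x\gets x+y$ followed by raising gives $a\gets a/\delta+b$. Combined with $a\gets a\pm b$, these give $a\gets\delta^{\pm1}a$ when the registers are at most $1/16$ before and after.

Scaling $b$, adding it, and scaling it back gives $a\gets a\pm\delta^ib$. The sequence
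$$a\gets a-\delta^ib,\qquad b\gets b\pm\tfrac1{64},\qquad a\gets a+\delta^ib,\qquad b\gets b\mp\tfrac1{64}$$
adds $\pm\delta^i/64$ to $a$. Repeat it 64 times. ∎

The loop Rem discards the quotient. Part 1 of the next lemma recovers it by running Rem twice, with slightly different moduli.

**Lemma 3.5.** *There are three fixed programs that act as follows whenever $|a|,|b|\le1/50$ and $q$ is an integer. The first two are λ-programs.*

1. *If $y=\delta(1+b)$ and $|1/y-q|\le1/2-\delta$, then $(a,y)\mapsto(a+q\delta^2,\ y)$.*
2. *If $0<y\le2^{-11}$, then $(a,y)\mapsto(a,\delta)$ for some $\delta$ with $2/3\le y/\delta\le8/5$.*
3. *If $y=\delta(1+b)$ and $|1/y-q|\le1/4$, then $(a,y)\mapsto(a,\ 2^{-q}\delta)$.*

*Proof.* 1. Scale the first register to $x_0=\delta^2a$, so that $|x_0|<\delta y$. Add 1 to $x$ and run Rem. The result is $x_1=x_0+1-qy$, because this number has absolute value less than $y/2$.

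Add $\delta^3$ to $b$, so that the second coordinate becomes $y'=y+\delta^4$. Execute $x\gets1-x$ and run Rem again. The result is
$$1-x_1-qy'=-\delta^2(a+q\delta^2),$$
because $q\le2/\delta$ makes its absolute value less than $y'/2$. Negate it, restore $b$, and divide the first register by $\delta^2$.

2\. Add 1 to $x$ and run Halve. Then $x=\delta(1+a)\in[2y/3,4y/3)$ for a power of two $\delta$, which implies the stated bounds and $\delta\le 2^{-10}$. The assignment $(x,y)\gets(0,x)$ gives $\langle0,a\rangle_\delta$. Exchange the registers.

3\. Lower and divide $x$ by 8, obtaining $x_0=\delta(1+a)/8\in(0,y/4)$. Execute $x\gets1-x$, Rem, and $x\gets1-x$. Since $|1-x_0-qy|<y/2$, this gives $x=x_0+qy$, which is within $y/2$ of 1.

Now run Exp. Its $k$-th iterate is $2^{-k}(x_0+(q-k)y,\ y)$, so it stops at $k=q$. The assignment $(x,y)\gets(0,8x)$ gives $\langle0,a\rangle_{2^{-q}\delta}$. Exchange the registers. ∎

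We next use the exponent to hold a large constant. Let $B\ge2^{20}$ be a power of two and put $\varepsilon=1/B$. For a parameter $i\ge2$ put $d=6i+8$, and represent rationals $u,v$ by the point $\langle u\varepsilon^d,v\varepsilon^d\rangle_\varepsilon$.

As long as $|u|,|v|\le B^{d-1}$, Lemma 3.4 lets us exchange $u$ and $v$, add one to the other, add powers of $B$, and multiply by $B^{\pm1}$ or by fixed rationals. We write $\lfloor z\rceil$ for the integer nearest to $z$. The *margin* of $z$ is its distance from $\frac12+\mathbb Z$.

**Lemma 3.6.** *For $|u|,|v|\le B^i$, the following operations are performed by programs of length $O(i)$ that do not depend on $B$. All but the last are λ-programs.*

- **(A)** *$u\gets u+\lfloor B^2/v\rceil$, if $|u|\le1$, $|v-1|\le1/50$ and $B^2/v$ has margin at least $B^{-2}$.*
- **(B)** *$u\gets u+\lfloor v\rceil$, if $v$ has margin at least $B^{-2}$.*
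- **(C)** *$u\gets u+v^2$, if $v$ is an integer.*
- **(D)** *$u\gets u+B/v$, if $|u|\le1$ and $v\in[1,B]$ is a power of two.*
- **(E)** *$v\gets P$ for some power of two $P$ with $2/3\le v/P\le8/5$, if $v>0$.*
- **(F)** *$v\gets2^{-q}\delta$, if $v$ satisfies the hypothesis on $y$ in Lemma 3.5(3).*

*Proof.* Exchanging the registers and then the coordinates maps $\langle a,b\rangle_\varepsilon$ to $(\varepsilon(1+a),\,b)$. We call this *turning over*, and it can be undone in the same way. After turning over, $\varepsilon$ is kept inside the first register, and Lemmas 3.4 and 3.5 apply with the exponent of $b$ in the role of $\delta$.

We first perform
$$u\gets u+q,\qquad q=\lfloor B^j/v\rceil,\tag{2}$$
when $2\le j\le6i+6$, $|u|\le B^j$, $|v-1|\le1/50$ and $B^j/v$ has margin at least $B^{-j}$. Scale the registers to $a=uB^{1-2j}$ and $b=vB^{-j}$, and turn over. Lemma 3.5(1) with $\delta=B^{-j}$ changes the first coordinate to $\varepsilon(1+(u+q)B^{1-2j})$. Turn back and rescale. The case $j=2$ gives (A).

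For (B) and (C), put $W=B^{3i+3}$ and temporarily replace $v$ by $v'=1-v/W$. Then
$$\frac{W}{v'}=W+v+\frac{v^2}{W-v},\qquad \frac{W^2}{v'}=W^2+Wv+v^2+\frac{v^3}{W-v}.$$
Both final fractions have absolute value at most $2B^{-3}$. So (2) applies and adds $W+\lfloor v\rceil$ or $W^2+Wv+v^2$, respectively. Restore $v$ and subtract the unwanted terms.

For (D), set $a=u\varepsilon^3$ and $b=v\varepsilon^2+\varepsilon^5$. Turning over gives $\langle\varepsilon(1+a),\varepsilon^3/v\rangle_\delta$ with $\delta=v\varepsilon^2$. Add the second register to the first and turn back. Now $a=\varepsilon^3(u+B/v)$, and it remains to restore $v$ and rescale.

For (E), turn over, apply Lemma 3.5(2), and turn back. For (F), scale to $b=v$, do the same with Lemma 3.5(3), and rescale. ∎

**Definition 3.7 (Arithmetic program).** An *arithmetic program* of length $m$ computes integers $r_1,\dots,r_m$ from an input $r_1\ge0$. Each later value is 1, or is obtained from specified earlier values $r,t$ as $r\pm t$, $rt$, $\lfloor r/t\rfloor$ with $t\ge1$, or $2^r$ with $r\ge0$. We consider only programs with output $r_m\in\{0,1\}$.

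**Lemma 3.8.** *From an arithmetic program one can compute in polynomial time a planar program $\Pi$ with the following property. Let $M\ge2^{30}$ bound all $|r_l|$. Let $\gamma$ and $B$ be powers of two with*
$$1/M\le\gamma\le2^{-10}/(r_1+1),\qquad B\ge M^{20},$$
*and with $B\ge2^M$ if exponentiation is used. Then $\Pi$ maps $(\gamma+r_1\gamma^2,\ 1/B)$ to $(r_m-1,\ 0)$. If exponentiation is not used, $\Pi$ is a λ-program.*

*Proof.* We maintain a list of integers $s_1,\dots,s_k$ with $|s_l|\le B^6$. It is stored as
$$u=\sum_{l\le k}s_lC^{\,l-k-1},\qquad C=B^7,$$
so $|u|\le1$. To append an integer, add it to $u$ and divide $u$ by $C$. To read an entry, use
$$s_l=\lfloor C^{k+1-l}u\rceil-C\lfloor C^{k-l}u\rceil.$$
Both arguments are within $2/B$ of integers. Hence (B), with the roles of $u$ and $v$ exchanged, adds $\pm s_l$ to $v$ and preserves $u$.

We can therefore load operands into $v$, apply Lemma 3.6, append the result, and clear $v$. This handles 1 and $r\pm t$. It also handles products, since $rt=((r+t)^2-(r-t)^2)/4$.

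*Input.* Scale and exchange the registers so that $u=0$ and $v$ is the integer $g=B(\gamma+r_1\gamma^2)$. Append $g$. Applied to $g$, operation (E) can only give $P=B\gamma$, and then (D) gives $1/\gamma$. Append $r_1=(g-P)\gamma^{-2}/B$.

*Division.* Let $|r|,t\le B^{1/20}$ and $t\ge1$. Apply (E) to $t$, obtaining an integer power of two $P$, and put $e=P-t$. Multiply $r$ and $t$ by
$$(P+e)(P^2+e^2)(P^4+e^4).$$
The new divisor is $P^8-e^8$, and $(e/P)^8\le(3/5)^8<1/50$. After renaming $P^8$ as $P$, we may thus assume that $|t/P-1|\le1/50$ and $|r|,t,P\le\sqrt B$.

Compute $P'=B/P$ by (D), and load $v=tP'/B=t/P$. In lowest terms $B^2P/t$ has an odd denominator not exceeding $t$, so its margin is at least $1/(2t)$. Hence (A) gives $q=\lfloor B^2P/t\rceil$. The number $z=rqP'/B^3$ satisfies $|z-r/t|\le B^{-3/2}$. The fractional part of $r/t$ lies in $[0,1-B^{-1/2}]$, so
$$\lfloor r/t\rfloor=\lfloor z-\tfrac12+\tfrac1B\rceil,$$
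and the argument on the right has margin at least $B^{-2}$. Apply (B).

*Exponentiation.* Here $2^r\le M$. Applying (E) to $2^{11}(r^2+1)$ gives a power of two $K$ with
$$2^{10}(r^2+1)\le K\le2^{12}(r^2+1).$$
Then $60K\le M$, and therefore $K2^{K+r}\le2^{3K}\le B^{1/20}$.

Using $B/K$ from (D), load $v=(K-r)/K^2$. We have $1/v=K+r+r^2/(K-r)$, so (F) applies with $\delta=1/K$ and gives $v=2^{-K-r}/K$. Multiply $v$ by $B$ and apply (D) to append $K2^{K+r}$. The same steps with $0$ in place of $r$, and the same $K$, append $K2^K$. Divide the former by the latter.

Each instruction appends $O(1)$ integers, all of absolute value at most $B^6$. So $i=O(m)$ suffices, and $\Pi$ has length $O(m^2)$. At the end, put $(r_m-1)/64$ into the register $a$ and execute $(x,y)\gets(64x,0)$. ∎

### 3.4 Reachability for Flat Systems

The next lemma is the straight-line form of a theorem of Bertoni, Mauri and Sabadini [5]. We include a proof in the form that we need.

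**Lemma 3.9.** *From a closed quantified Boolean formula $\Phi$ one can compute in polynomial time an arithmetic program without exponentiation whose output on input 0 is the truth value of $\Phi$.*

*Proof.* Let $\Phi$ be built from $z_0,\dots,z_{k-1}$ with $\neg,\wedge,\forall$. For a subformula $\phi$ put $P_\phi(X)=\sum_{i<2^k}\phi(i)X^i$, where the bits of $i$ give the assignment. Write $\odot$ for the coefficientwise product. Then
$$P_{z_j}=X^{2^j}\prod_{l\ne j}(1+X^{2^l}),\qquad P_{\neg\phi}=\prod_{l}(1+X^{2^l})-P_\phi,$$
$$P_{\phi\wedge\psi}=P_\phi\odot P_\psi,\qquad P_{\forall z_j\phi}=(1+X^{-2^j})\big(P_\phi\odot P_{z_j}\odot X^{2^j}P_\phi\big).$$
All polynomials that occur have coefficients in $\{0,1\}$ and degree less than $N=2^{k+1}$.

We keep the values of all polynomials computed so far at a common integer $T$. Every operation except $\odot$ is performed directly on these values. For $\odot$ we pass to a smaller integer $s\ge2$, where $w=s^N$ and $T=w^{4N}$. Each polynomial $P$ satisfies
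$$P(s)=P(T)\bmod(T-s),\qquad P(sw)=P(T)\bmod(T-sw),$$
$$w^NP(1/w)=w^NP(T)\bmod(wT-1).$$
In each case the two sides are congruent, and the left side is nonnegative and smaller than the modulus.

Expand $P(sw)\cdot w^NP'(1/w)$ in powers of $w$. Every coefficient is at most $\sum_{i<N}s^i<w$, and the coefficient of $w^N$ is $(P\odot P')(s)$. Two divisions extract it.

The evaluation points $2,2^{4N^2},2^{(4N^2)^2},\dots$ are computed beforehand by polynomially many squarings and are used in decreasing order. The output is $P_\Phi(2)\bmod2$. ∎

**Theorem 3.10.** *$\mathrm{Reach}_\lambda$ is PSPACE-hard, even for $n$-flat λ-systems that have no hypercycles and whose vector field vanishes outside a bounded set.*

*Proof.* Take the program of Lemma 3.9, of length $m$. Its values are bounded by $M=2^{2^{m+5}}$. One Halve loop between two assignments performs
$$(0,\delta)\mapsto(1+\delta,\delta)\mapsto(\delta+\delta^2,\delta)\mapsto(0,\delta^2).\tag{3}$$
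Starting from $(0,2^{-10})$, $m+6$ copies of (3) produce $(0,1/B)$ with $B=M^{20}$. Add $\gamma=2^{-10}$ to $x$ and continue with the λ-program of Lemma 3.8. The output is $(0,0)$ exactly when $\Phi$ is true. Apply Lemma 3.3. ∎

For arbitrary cycles we use a theorem of Mazzanti [12]; see also Marchenkov [11]. It states that every Kalmár elementary function on $\mathbb N$ is a composition of the constant 1 and the functions $r+t$, $\max(r-t,0)$, $rt$, $\lfloor r/t\rfloor$ and $2^r$.

For $r,t\ge0$ the truth value of $r<t$ is $-\lfloor(r-t)/(r+t+1)\rfloor$. So arithmetic programs can express truncated subtraction and guard against division by zero. Hence every elementary predicate is computed by a fixed arithmetic program.

**Theorem 3.11.**

1. *For every elementary set $X\subseteq\mathbb N$ there are a number $n$, an $n$-flat system and a target $p^*$ with the following property. For all $r\in\mathbb N$ and all powers of two $\gamma\le2^{-10}/(r+1)$, the point $(\gamma+r\gamma^2,\gamma,0)$ reaches $p^*$ if and only if $r\in X$.*
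2. *$\mathrm{Reach}$ is TOWER-hard, even for $n$-flat systems.*

*In both cases the vector field vanishes outside a bounded set.*

*Proof.* Consider an arithmetic program of length $m$ with input $r$. Its values are bounded by the number $M$ obtained from $1/\gamma$ by $m$ exponentiations.

Lemma 3.5(3) maps $(a,\delta)$ to $(a,2^{-1/\delta}\delta)$. So $m+1$ copies of it map $(\gamma+r\gamma^2,\gamma)$ to $(\gamma+r\gamma^2,1/B)$ with $B\ge2^M$. Continue with Lemma 3.8 and apply Lemma 3.3. In polynomial time this gives a system, independent of $r$ and $\gamma$, in which the target is reached exactly when the output is 1. Applied to the program for $X$, it proves item 1.

For item 2, fix a Turing machine whose running time is bounded by a tower of height $e(|w|)$, where $e$ is elementary. The predicate "the word with code $c$ is accepted within $T$ steps" is elementary. Given $w$, write an arithmetic program that computes its code by $O(|w|)$ additions, computes $T$ by $e(|w|)$ exponentiations, and evaluates the predicate. The construction above, with $r=0$ and $\gamma=2^{-10}$, is an elementary reduction. ∎

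By item 1 and the time hierarchy theorem, for each $k$ there is a single flat system whose reachability problem cannot be solved in $k$-fold exponential time.

## 4 Algorithm for Point-to-Point Reachability

We now show that both lower bounds are tight. Algorithm 1 is an exact version of the procedure in [15], with cycle detection replaced by guessing.

**Algorithm 1 (Accelerated reachability).** Repeat the following steps. Reject if $n=0$, if a check fails, or if a required point does not exist.

1. Guess $\kappa\in\{1,\dots,n\}$ and put $n\gets n-\kappa$.
2. Guess $l\in\{1,\dots,2\kappa+1\}$ and compute the first $l$ points of the trajectory of $p$. Check that they form a block of period $\kappa$, or a λ-block in the case of $\mathrm{Reach}_\lambda$.
3. Accept if $p^*$ is among them.
4. If $l=2\kappa+1$, prolong the block as far as possible with period $\kappa$.
5. Replace $p$ by the first point after the block.

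Acceptance yields a decomposition of the required kind. Conversely, take such a decomposition and process it from left to right. Prolong each block with more than $2\kappa$ points as far as possible, and remove the newly covered points from the later blocks. Periods are unchanged, and λ-blocks remain λ-blocks. Since $\{p^*\}$ is a cell, it occurs in a block only if it occurs among the first $\kappa$ points. So some sequence of guesses is accepted.

Only step 4 needs further work. Let $w$ be the signature of the first $\kappa+1$ points, and let $F$ be its affine map from Lemma 2.3. We need the least $k$ with $F^kp\notin D_w$, because the block then ends within $\kappa$ further steps. So for each form $\ell$ defining $D_w$ we must find the first change of sign in the sequence $\ell(F^kp)$, if there is one.

Let $N$ be the size of the instance, and let $L\ge N$ bound the bit length of the current point $p$.

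**Lemma 4.1.** *For a λ-block, the first change of sign, if any, occurs at some $k\le2^{L\cdot\mathrm{poly}(N)}$. It and the exit point can be computed in space $\mathrm{poly}(N+\log L)$, and the exit point has length at most $L\cdot2^{\mathrm{poly}(N)}$.*

*Proof.* If $Fp=p$, the block is infinite. Otherwise $Fp-p$ is an eigenvector of the linear part of $F$. Its eigenvalue $\lambda$ is a rational root of the characteristic polynomial. So $\lambda$ has length $\mathrm{poly}(N)$ however long $p$ is, and it is found by trying these roots. Moreover
$$F^kp=p+(1+\lambda+\dots+\lambda^{k-1})(Fp-p).$$

If $\lambda=1$, then $\ell(F^kp)=\alpha+\beta k$, and one division finds the first change. Otherwise $\ell(F^kp)=\alpha+\beta\lambda^k$. For $\lambda\in\{0,-1\}$ it suffices to try $k=1$.

In the remaining case $|\lambda|$ differs from 1 by at least $2^{-\mathrm{poly}(N)}$. Beyond $k=L\cdot2^{\mathrm{poly}(N)}$ the sign therefore depends only on the parity of $k$. Try all $k$ up to two more than this bound. In every case $F^kp$ has the stated length.

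We keep fractions unreduced. Integer addition, comparison, iterated multiplication and division are computable in logarithmic space [8], which gives the space bound. ∎

**Lemma 4.2.** *For an arbitrary block, the first change of sign, if any, occurs at some $k\le2^{2^{\mathrm{poly}(L)}}$.*

*Proof.* The map $F$ ends with a projection onto a plane containing $p$, and we restrict $F$ to that plane. Treat each residue of $k$ modulo 24 separately, replacing $F$ by $F^{24}$. Roots of unity in quadratic fields have order dividing 12. So the two eigenvalues are now either real and nonnegative, or are $\mu=\rho e^{i\theta}$ and $\bar\mu$ with $\theta/\pi$ irrational.

The eigenvalues and the coefficients below have degree at most two and logarithmic height $\mathrm{poly}(L)$. By Liouville's inequality, the nonzero ones among them and their differences have absolute value at least $2^{-\mathrm{poly}(L)}$.

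In the real case, for $k\ge2$ the value $\ell(F^kp)$ is a sum of at most three terms $ck^j\nu^k$ with $\nu>0$ and $j\le2$. The dominant term fixes the sign from $k=2^{\mathrm{poly}(L)}$ on.

In the complex case
$$\ell(F^kp)=\alpha+c\mu^k+\bar c\bar\mu^k=\alpha+\beta\rho^k\cos(k\theta+\varphi),\qquad\beta=2|c|,$$
where $\alpha,\beta^2,\rho^2$ are rationals of length $\mathrm{poly}(L)$. We may assume $\beta>0$.

Let $0<\eta<1$. By the pigeonhole principle, some $1\le j\le8/\eta$ has $j\theta$ within $\eta$ of $2\pi\mathbb Z$. Liouville's inequality for $(\mu/\bar\mu)^j-1$ bounds this distance below by $2^{-j\,\mathrm{poly}(L)}$. Hence any $2^{\mathrm{poly}(L)/\eta}$ consecutive multiples of $\theta$ come within $\eta$ of every angle. There are three cases.

a) Suppose $\rho<1$ and $\alpha\ne0$, or $\rho=1$ and $\beta<|\alpha|$. Then the sign is constant from $k=2^{\mathrm{poly}(L)}$ on.

b) Suppose $\alpha=0$, or $\rho>1$, or $\rho=1$ and $\beta>|\alpha|$. From $k=2^{\mathrm{poly}(L)}$ on we have $|\alpha|/(\beta\rho^k)\le1-2^{-\mathrm{poly}(L)}$. Taking $\eta=2^{-\mathrm{poly}(L)}$ shows that both strict signs occur within the stated bound.

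c) Suppose $\rho=1$ and $\beta=|\alpha|$. The sign differs from that of $\alpha$ only when $\mu^k=-\alpha/(2c)$. The logarithmic height of $\mu^k$ is $k$ times that of $\mu$. The latter is bounded below by a positive constant, since $\mu$ is quadratic and not a root of unity. So $k\le\mathrm{poly}(L)$. ∎

**Theorem 4.3.** *For 3-dimensional multi-linear systems, $\mathrm{Reach}_\lambda$ is PSPACE-complete and $\mathrm{Reach}$ is TOWER-complete.*

*Proof.* Hardness is given by Theorems 3.10 and 3.11. Algorithm 1 guesses polynomially many bits, which we enumerate, and makes at most $n\le N$ rounds.

For $\mathrm{Reach}_\lambda$, Lemma 4.1 shows that all points have length $2^{\mathrm{poly}(N)}$. So each round needs polynomial working space, given access to the bits of its input. We do not store the intermediate points, but recompute each bit when it is requested. The recursion has depth at most $n$, so the total space is polynomial.

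For $\mathrm{Reach}$, simulate each block up to the bound of Lemma 4.2. If it has not ended by then, it is infinite. One round takes time elementary in $L$, so $n$ rounds take time bounded by a tower of height $O(N)$. ∎

## 5 Conclusions

Jumping over a λ-cycle takes few arithmetic operations, but these operations are strong enough to simulate multiplication and integer division of arbitrarily long numbers. By (3), each cycle can double the length of the exit point. So an implementation that writes out exit points in binary needs exponential time in the worst case. By Theorem 3.10, no other exact method runs in polynomial time unless P = PSPACE, even in the absence of hypercycles.

The results also measure what the λ-property is worth. With it, accelerated reachability can be decided in polynomial space. Allowing one further return map, $(x,y)\mapsto((x-y)/2,\,y/2)$, makes the same problem non-elementary. We leave open whether the problem becomes easier when cycles with $\lambda=1$, which supply our divisions, are excluded.
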